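# When the sum of a tree-structured Markov random field reveals its tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the distribution of the sum of a tree-structured Markov random field (MRF) determines the shape of the tree. Côté, Cossette and Marceau conjectured that it does for their Poisson MRF with a thinning parameter common to all edges. A known pair of 11-vertex trees shows that this fails for all parameter values. Our main result is that the conjecture becomes true once the parameter is randomized. If the edge parameters are independent and identically distributed on a finite set containing at least two points of $(0,1]$, the distribution of the sum determines the shape, the Poisson mean and the distribution of the parameters. This holds for every tree with at least two vertices, with no exceptional parameter values. For parameters with infinite support, the same conclusion follows from the joint distribution of $d$ sums sharing their edge parameters, where $d$ bounds the number of vertices. For Bernoulli parameters, the question is equivalent to Stanley's tree isomorphism problem, which we do not settle. Finally, for any marginal distribution with at least four support points, the symmetric edge distributions under which the sum determines the shape are dense. For two-point marginals there are none.

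## 1 Introduction

Phenomena on networks are often recorded only in aggregate. An insurer reports a total number of claims, and a health authority a total number of cases, while the links along which the events spread remain unobserved. Tree-structured Markov random fields (MRFs) provide tractable models for such links. The usual methods for recovering the tree, starting with Chow and Liu (1968), require observations at the individual vertices.

Côté, Cossette and Marceau (2025) introduce a family of tree-structured MRFs whose Poisson marginal distributions do not depend on the tree. In Côté et al. (2024), they use it to compare tree shapes through the convex order of the sum $M$ of the components. To obtain antisymmetry, they conjecture in their Section 4 that distinct shapes give distinct distributions of $M$ when all edges have the same dependence parameter. This raises a question for any family with fixed marginals:

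$$\text{For which edge dependencies does the distribution of the sum determine the shape of the tree?}\tag{Q}$$

Question (Q) has close relatives in graph theory. Rooted trees are determined by a two-variable count of their subtrees (Gordon and McMahon, 1989). Complete invariants of unrooted trees can be built by multiplying rooted ones (Liu, 2021), but the sum of an MRF singles out no root. The unrooted subtree counts fail to determine the shape (Eisenstat and Gordon, 2006; Aliste-Prieto et al., 2024), and so does the finer generalized degree polynomial (Crew, 2020; Liu and Tang, 2024). Whether the still finer chromatic symmetric function succeeds is a question of Stanley (1995). It is answered for special classes of trees (Loebl and Sereni, 2019; Zeng, 2026) and, to our knowledge, remains open in general; see Orellana and Tomba (2026). For reconstruction from a different statistic, the lengths of random subtrees, see Lin (2026).

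The known coincidences of subtree counts refute the conjecture as stated. Our main contribution, Theorem 1, shows that this failure disappears under any finite randomization of the dependence parameter within $(0,1]$. Drawing the parameters independently across edges preserves both the Markov property and the Poisson marginals. As soon as two positive values are possible, however close they are and however rare one of them is, the distribution of the single count $M$ determines the whole model.

Since no parameter value is excluded, the proof cannot treat the parameters as indeterminates. We instead apply an exponential tilt with a complex exponent, chosen so that one moment of the edge parameter vanishes while the preceding one does not. Mixed moments of the cluster intensities then reduce to counts of disjoint branches, and these counts determine the tree.

Section 2 presents the model, and Section 3 the counterexample and the main theorem. Section 4 treats the remaining finite randomizations, one of which is equivalent to Stanley's question, and ties between vertices. Section 5 addresses (Q) for other marginals. The proofs of the two theorems are in the appendices.

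## 2 Tree-structured MRFs with Poisson marginals and random thinning

Let $\mathcal T=(\mathcal V,\mathcal E)$ be a tree with $d\ge2$ vertices. Its *shape* is its isomorphism class, and $\mathcal T_v$ denotes the tree rooted at $v$. A *subtree* is a nonempty connected set $S\subseteq\mathcal V$. We write $\mathcal E(S)$ for the set of edges with both ends in $S$, and $\partial S$ for the set of edges with exactly one end in $S$. Deleting an edge $e$ leaves two components, called *branches*. Each is rooted at its end of $e$, and $e$ is its *stem*. A branch, like any rooted tree below, may consist of a single vertex.

Let $F$ be a distribution on $\mathbb R$. An *edge distribution* with marginal $F$ is a symmetric distribution $J$ on $\mathbb R^2$ whose marginals both equal $F$. It defines an MRF $\boldsymbol N=(N_v,\,v\in\mathcal V)$: the root has distribution $F$, and each child is drawn given its parent from the conditional distribution under $J$, independently across edges. By symmetry, the choice of root is irrelevant. We put $M=\sum_{v\in\mathcal V}N_v$.

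**Definition 1.** An edge distribution *identifies trees* if any two trees of different shapes give different distributions of $M$.

For $\lambda>0$ and $\alpha\in[0,1]$, let $J_{\lambda,\alpha}$ be the distribution of $(N,\alpha\circ N+L)$. Here $N$ is Poisson with mean $\lambda$, the symbol $\circ$ denotes binomial thinning, and $L$ is an independent Poisson variable with mean $\lambda(1-\alpha)$. Using $J_{\lambda,\alpha_e}$ on each edge $e$ gives the distribution $\mathrm{MPMRF}(\lambda,\boldsymbol\alpha,\mathcal T)$ of Côté et al. (2025).

For a probability measure $\mu$ on $[0,1]$, define
$$J_{\lambda,\mu}=\int J_{\lambda,\alpha}\,\mu(\mathrm d\alpha).$$
These mixtures are classical Lancaster distributions with Poisson marginals (Koudou, 1998). All their components have the same marginals. The MRF with edge distribution $J_{\lambda,\mu}$ is therefore obtained by drawing independent parameters $\boldsymbol A=(A_e,\,e\in\mathcal E)$ from $\mu$, and then drawing $\boldsymbol N$ from $\mathrm{MPMRF}(\lambda,\boldsymbol A,\mathcal T)$.

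Define the *cluster intensities* $\boldsymbol\nu=(\nu_j,\,j\ge1)$ by
$$\nu_j=\sum_{S:\,|S|=j}\ \prod_{e\in\mathcal E(S)}A_e\prod_{e\in\partial S}(1-A_e),\tag{1}$$
where the sum runs over subtrees. Given $\boldsymbol A$, keep each edge $e$ independently with probability $A_e$, and call the resulting components *clusters*. Then $\nu_j$ is the conditional expected number of clusters of size $j$. In particular, $\nu_j=0$ for $j>d$, and
$$\sum_j j\nu_j=d,\qquad \sum_j\nu_j=d-\sum_{e\in\mathcal E}A_e,\qquad \nu_d=\prod_{e\in\mathcal E}A_e.\tag{2}$$
Put $\Lambda(t)=\sum_j\nu_j(t^j-1)$. Let $\eta_v(t)$ be the probability generating function (pgf), given $\boldsymbol A$, of the size of the cluster containing $v$.

**Lemma 1.** *For $v\in\mathcal V$ and $z,t\in[-1,1]$,*
$$\mathrm E[t^M\mid\boldsymbol A]=\mathrm e^{\lambda\Lambda(t)},\qquad \mathrm E[z^{N_v}t^M\mid\boldsymbol A]=\mathrm e^{\lambda\Lambda(t)+\lambda(z-1)\eta_v(t)}.\tag{3}$$

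*Proof.* Root the tree at $v$, write $\mathrm{pa}(u)$ and $\mathrm{ch}(u)$ for the parent and children of $u$, and set $A_{(\mathrm{pa}(v),v)}=0$. The joint pgf of Côté et al. (2025), recalled in Section 2 of Côté et al. (2024), is
$$\mathrm E\Big[\prod_u t_u^{N_u}\,\Big|\,\boldsymbol A\Big]=\exp\Big\{\lambda\sum_u(1-A_{(\mathrm{pa}(u),u)})(h_u-1)\Big\},\qquad h_u=t_u\prod_{w\in\mathrm{ch}(u)}(1-A_{(u,w)}+A_{(u,w)}h_w).$$
It extends to parameters in $[0,1]$ by continuity. Expanding the recursion writes $(1-A_{(\mathrm{pa}(u),u)})h_u$ as a sum over the subtrees $S$ whose vertex closest to the root is $u$. The term of $S$ is $\prod_{w\in S}t_w$ times its weight in (1). Take $t_v=zt$ and $t_u=t$ for $u\neq v$ to obtain the second formula, and then $z=1$ for the first. ∎

The next lemma is the usual argument for the identifiability of finite mixtures (Teicher, 1963).

**Lemma 2.** *Among random real polynomials $G$ that take finitely many values and vanish at $(1,\dots,1)$, the function $\mathrm E[\mathrm e^{G}]$ on a nonempty open set determines the distribution of $G$.*

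*Proof.* It suffices to show that the exponentials of finitely many distinct such polynomials are linearly independent. A linear relation on an open set holds everywhere by analyticity. Restrict it to a line through $(1,\dots,1)$ on which the polynomials remain distinct. Their differences are nonconstant on this line. Hence one term of a nontrivial relation would dominate all the others at infinity, which is impossible. ∎

## 3 Identifiability of the tree's shape

We begin with the obstruction for a constant parameter.

**Example 1.** Take a path on seven vertices. Let $\mathcal T$ be obtained by attaching $0,1,0,2,1$ new leaves to its five inner vertices, in that order. Let $\mathcal T'$ be obtained by attaching $0,2,1,0,1$ leaves instead. Both trees have 11 vertices. Their inner vertices have successive degrees $(2,3,2,4,3)$ and $(2,4,3,2,3)$, so their shapes differ.

This pair is due to Eisenstat and Gordon (2006). The polynomial identity in the next proof was observed by Crew (2020); we include a short verification.

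**Proposition 1.** *The trees of Example 1 give the same distribution of $M$ under every $J_{\lambda,\alpha}$, and under every edge distribution with a two-point marginal.*

*Proof.* For weights $a_0,a_1$ and a symmetric $2\times2$ matrix $(b_{ij})$, let
$$Z_{\mathcal T}=\sum_{\sigma\in\{0,1\}^{\mathcal V}}\ \prod_{v\in\mathcal V} a_{\sigma_v}\prod_{(u,v)\in\mathcal E}b_{\sigma_u\sigma_v}.$$
The matrices $X=(b_{ij}a_j)$ and $D=\mathrm{diag}(X\mathbf 1)$ are self-adjoint for the form $\langle f,g\rangle=\sum_i a_if_ig_i$. Put $P=X^2D$, $P'=XDX$ and $C=D-X$, so that $C\mathbf 1=0$. Summing along the seven-vertex path gives
$$Z_{\mathcal T}=\langle\mathbf 1,P^2DP'\mathbf 1\rangle,\qquad Z_{\mathcal T'}=\langle\mathbf 1,PDP'^2\mathbf 1\rangle.$$
We have $P^2XP'=PXP'^2$. Moreover, $P$ and $P'$ have the same trace and the same determinant $\delta$. The Cayley–Hamilton theorem thus yields
$$Z_{\mathcal T}-Z_{\mathcal T'}=\langle\mathbf 1,(P^2CP'-PCP'^2)\mathbf 1\rangle=\delta\,\langle\mathbf 1,(PC-CP')\mathbf 1\rangle=0.$$

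For a two-point marginal with probabilities $\pi_0,\pi_1$, take $a_0=\pi_0$, $a_1=\pi_1t$ and $b_{ij}=J_{ij}/(\pi_i\pi_j)$. Then $Z_{\mathcal T}$ is the pgf of the number of vertices taking the larger value, which proves the second claim.

With $a_0=b_{00}=1$, the coefficient of $a_1^jb_{11}^{j-1}b_{01}^{\ell}$ counts the subtrees with $j$ vertices and $\ell$ boundary edges. For a constant parameter, these counts determine (1). Lemma 1 gives the first claim. ∎

The conjecture of Côté et al. (2024) therefore fails for every $(\lambda,\alpha)$. Aliste-Prieto et al. (2024) construct arbitrarily large families of shapes having the same numbers of subtrees of each size and boundary size. Arbitrarily many shapes can thus share one distribution of $M$.

We now state the main result. Let $M_1,M_2,\dots$ be the sums of fields that are independent with distribution $\mathrm{MPMRF}(\lambda,\boldsymbol A,\mathcal T)$, given one common $\boldsymbol A$. They represent successive periods on a network whose edge parameters do not change. Primes refer to a second model.

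**Theorem 1.** *Let $\lambda,\lambda'>0$, let $\mu,\mu'$ be probability measures on $[0,1]$, and let $\mathcal T,\mathcal T'$ be trees with $d,d'\ge2$ vertices. Suppose that the support of $\mu$ contains at least two points of $(0,1]$, and that one of the following holds:*

*(a) $\mu$ and $\mu'$ have finite support, and $M\overset{d}{=}M'$;*

*(b) $(M_1,\dots,M_n)\overset{d}{=}(M'_1,\dots,M'_n)$ for some $n\ge\max(d,d')$.*

*Then $\lambda=\lambda'$, $\mu=\mu'$, and $\mathcal T$ and $\mathcal T'$ have the same shape.*

*Proof.* See Appendix A. ∎

Together with Proposition 1, this answers (Q) for all finite mixtures of positive parameters.

**Corollary 1.** *Let $\lambda>0$, and let $\mu$ have finite support in $(0,1]$. Then $J_{\lambda,\mu}$ identifies trees if and only if $\mu$ is not a point mass. In exactly this case, the convex order between sums defines a partial order on tree shapes.*

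*Proof.* The first statement follows from Proposition 1 and Theorem 1(a). For the second, two integrable variables precede each other in convex order exactly when they have the same distribution. ∎

The proof of Theorem 1 extracts the following integers from the distribution of the sum.

**Definition 2.** Let $\boldsymbol j=(j_1,\dots,j_r)$ be a vector of positive integers with $|\boldsymbol j|=j_1+\dots+j_r\le d-1$. We denote by $K_{\mathcal T}(\boldsymbol j)$ the number of tuples of subtrees $(S_1,\dots,S_r)$, with $|S_l|=d-j_l$, such that each edge is missing from at most one of $\mathcal E(S_1),\dots,\mathcal E(S_r)$.

The trees of Example 1 show that the values with $r=1$ do not determine the shape. The whole collection does. The last step of the proof uses unique factorization in the manner of Gordon and McMahon (1989) and Liu (2021).

**Proposition 2.** *The number $d$ and the values $K_{\mathcal T}(\boldsymbol j)$ with all $j_l\le d/2$ determine the shape of $\mathcal T$.*

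*Proof.* A branch with $k$ vertices touches exactly $k$ edges, namely its own edges and its stem. Call a *pruning* a possibly empty set of branches, each with at most $d/2$ vertices, no two of which touch a common edge. Deleting a pruning leaves a subtree, and the edges missing from this subtree are those touched by the deleted branches. Every subtree with at least $d/2$ vertices arises from exactly one pruning, formed by the components of its complement.

It follows that $K_{\mathcal T}(\boldsymbol j)$ counts prunings whose branches are distributed among $r$ labelled groups of total sizes $j_1,\dots,j_r$. For an integer partition $\rho$ with parts at most $d/2$, let $q(\rho)$ be the number of prunings whose branch sizes are the parts of $\rho$. Then
$$K_{\mathcal T}(\boldsymbol j)=\sum_{\rho:\,|\rho|=|\boldsymbol j|}c(\rho,\boldsymbol j)\,q(\rho),$$
where $c(\rho,\boldsymbol j)$ counts the ways to distribute the parts and does not depend on the tree. Among partitions with at most $r$ parts, only the one with parts $j_1,\dots,j_r$ has a nonzero coefficient. Downward induction on $r$, for each fixed $|\boldsymbol j|$, therefore determines $q(\rho)$ whenever $1\le|\rho|\le d-1$. Also $q(\emptyset)=1$, and $q(\rho)=0$ for $|\rho|\ge d$. We thus know the polynomial
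$$\Pi_{\mathcal T}=\sum_{\text{prunings }\mathcal B}\ \prod_{B\in\mathcal B}y_{|B|}$$
in the variables $y_1,y_2,\dots$

For a rooted tree $B$ whose root carries the branches $B_1,\dots,B_m$, define
$$Q_B=y_{|B|}+\prod_{i=1}^mQ_{B_i},\tag{4}$$
with the empty product equal to $1$. This polynomial enumerates the sets of pairwise disjoint descendant subtrees of $B$, where a descendant subtree consists of a vertex and all its descendants. It has constant term $1$. It is irreducible over $\mathbb Q$, because $y_{|B|}$ does not occur in the product. Its variable of largest index gives $|B|$, and factoring $Q_B-y_{|B|}$ gives the $Q_{B_i}$ with their multiplicities. By induction, $Q_B$ determines $B$ up to rooted isomorphism.

By Jordan's centroid theorem, exactly one of two cases occurs.

In the first case, there is a vertex $c$ whose deletion leaves only branches with fewer than $d/2$ vertices. The branches with at most $d/2$ vertices are then the proper descendant subtrees of $\mathcal T_c$. Hence $\Pi_{\mathcal T}=\prod_BQ_B$, where $B$ runs over the branches carried by $c$.

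In the second case, an edge splits $\mathcal T$ into two branches $B,B'$ with $d/2$ vertices each. The branches with at most $d/2$ vertices are the descendant subtrees of $B$ and of $B'$. Any pairwise disjoint collection of them is a pruning, except $\{B,B'\}$, whose members share their stem. Hence $\Pi_{\mathcal T}+y_{d/2}^2=Q_BQ_{B'}$.

The second case occurs exactly when $d$ is even and $y_{d/2}$ appears in $\Pi_{\mathcal T}$. In both cases, unique factorization recovers the rooted branches at the centroid, and hence the shape. ∎

**Example 2.** For the trees of Example 1, with $w=1+y_1$,
$$\Pi_{\mathcal T}=w^2\,(y_3+w^2)\,\big(y_5+y_4+w(y_2+w)\big),\qquad \Pi_{\mathcal T'}=w\,(y_4+y_3+w^2)\,\big(y_5+w^2(y_2+w)\big).$$
Only the second polynomial contains $y_4y_5$. Each tree has one branch with four vertices and one with five. These are nested in $\mathcal T$ and disjoint in $\mathcal T'$, and random thinning detects the difference.

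## 4 Vanishing parameters and equally contributing vertices

For a rooted tree $B$, define
$$R_B(x,y)=\sum_{S\ni\,\mathrm{root}}x^{|S|}y^{|\partial S|},$$
where subtrees and boundaries are taken within $B$. When all edge parameters equal $\alpha$,
$$\alpha\,\eta_v(t)=R_{\mathcal T_v}(\alpha t,1-\alpha).\tag{5}$$
The following lemma is a form of the theorem of Gordon and McMahon (1989).

**Lemma 3.** *The polynomial $y+R_B$ is monic in $x$ and irreducible in $\mathbb Q[x,y]$. Moreover, $R_B$ determines $B$ up to rooted isomorphism.*

*Proof.* As a polynomial in $x$, $y+R_B$ is monic, its other coefficients are divisible by $y$, and its constant term is $y$. Eisenstein's criterion applies. If the root carries $B_1,\dots,B_m$, then $R_B=x\prod_i(y+R_{B_i})$. Unique factorization and induction complete the proof. ∎

A finitely supported $\mu$ that is covered by neither Proposition 1 nor Theorem 1 has support $\{0,\beta\}$ for some $\beta\in(0,1]$.

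**Proposition 3.** *Let $\lambda>0$, and let $\mu$ have support $\{0,\beta\}$.*

*(a) If $\beta\in(0,1)$ is transcendental, then $J_{\lambda,\mu}$ identifies trees.*

*(b) If $\beta=1$, two trees give the same distribution of $M$ if and only if they have the same chromatic symmetric function.*

*Proof.* By Lemmas 1 and 2, the distributions of $M$ and of $\boldsymbol\nu$ determine each other. By (2), each value of $\boldsymbol\nu$ reveals $d$ and the number of edges with parameter $0$.

(a) Take the value of $\Lambda$ for which no parameter vanishes. Take also a value for which exactly one parameter vanishes and $\nu_{d-1}>0$. The vanishing parameter then belongs to the edge of a leaf. Let $B$ be the branch complementary to this leaf.

Joining clusters of sizes $i$ and $j$ increases the sum of $t^{|S|}-1$ over all clusters $S$ by $(t^i-1)(t^j-1)$. By (5), the two values of $\Lambda$ therefore differ by
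$$(t-1)\big(R_B(\beta t,1-\beta)-\beta\big).$$
Since $\beta$ is transcendental and $R_B$ has integer coefficients, this determines $R_B$. Lemma 3 gives $B$, and attaching a leaf to its root gives $\mathcal T$.

(b) Here $\nu_j$ is the number of components of size $j$ in the forest formed by the edges with $A_e=1$. The probability of a given forest depends only on $d$ and its number of components. The distribution of $\boldsymbol\nu$ is thus equivalent to the number, for each partition $\rho$ of $d$, of edge sets whose component sizes form $\rho$. Up to a sign depending only on $\rho$, these numbers are the coefficients of the chromatic symmetric function of a tree in the power-sum basis (Stanley, 1995, Theorem 2.5). ∎

Côté et al. (2024) also compare vertices, through the supermodular order of the pairs $(N_v,M)$. Under random thinning, ties in this comparison come only from symmetries.

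**Proposition 4.** *Let $\mu$ have finite support and not be a point mass. Under $J_{\lambda,\mu}$, we have $(N_v,M)\overset{d}{=}(N_w,M)$ if and only if an automorphism of $\mathcal T$ maps $v$ to $w$.*

*Proof.* Sufficiency is immediate. Conversely, by Lemmas 1 and 2, the distribution of $(N_v,M)$ determines that of $(\eta_v,\boldsymbol\nu)$. By (2), it determines
$$\mathrm E\big[\mathrm e^{\theta\sum_eA_e}\,\eta_v(t)\big]\big/\,\mathrm E\big[\mathrm e^{\theta\sum_eA_e}\big],\qquad\theta\in\mathbb R.$$
Since $\eta_v(t)$ is affine in each $A_e$, this ratio is its value at the constant parameter $\alpha(\theta)=\mathrm E[A\mathrm e^{\theta A}]/\mathrm E[\mathrm e^{\theta A}]$, where $A\sim\mu$. The function $\alpha(\theta)$ is continuous and strictly increasing. Equation (5) therefore gives $R_{\mathcal T_v}$, and Lemma 3 applies. ∎

## 5 Other marginal distributions

By Proposition 1, no edge distribution with a two-point marginal identifies trees. With four support points, every edge distribution can be perturbed into one that does, without changing the marginal.

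**Theorem 2.** *Let $F$ be a distribution on $\mathbb R$ whose support contains at least four points. There is an edge distribution $J^*$ with marginal $F$ that identifies trees. For every edge distribution $J$ with marginal $F$, the mixture $(1-\varepsilon)J+\varepsilon J^*$ identifies trees for all but countably many $\varepsilon\in[0,1]$.*

*Proof.* See Appendix B. ∎

The identifying edge distributions are thus dense in total variation among those with marginal $F$. No moment condition is needed. The proof shows that almost every member of an explicit six-parameter family can serve as $J^*$, for trees of all sizes at once. Unlike Theorem 1, it does not say which parameter values are exceptional.

## 6 Conclusion

For the Poisson MRF with independent, identically distributed and finitely valued edge parameters in $(0,1]$, the distribution of the sum determines every tree exactly when the parameters are not constant. The model in which identifiability was conjectured is thus the only one in this class where it fails.

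Several cases of (Q) are not settled here. For mixing measures with infinite support, our result uses several sums, and we do not know whether one suffices. We do not decide the supports $\{0,\beta\}$ with $\beta$ algebraic; the case $\beta=1$ is Stanley's question. Three-point marginals lie outside Proposition 1 and Theorem 2. Finally, our results concern exact distributions, and give no bound on the number of observations needed to recover a tree.

## Appendix A. Proof of Theorem 1

The proof has three parts. We recover the distribution of $\lambda\boldsymbol\nu$, then the parameters, and then the numbers $K_{\mathcal T}(\boldsymbol j)$.

*The distribution of $\lambda\boldsymbol\nu$.* Under (a), the polynomials $\lambda\Lambda$ and $\lambda'\Lambda'$ take finitely many values. Lemmas 1 and 2 give $\lambda\boldsymbol\nu\overset{d}{=}\lambda'\boldsymbol\nu'$.

Under (b), Lemma 1 gives
$$\mathrm E\big[t_1^{M_1}\cdots t_n^{M_n}\big]=\mathrm E\Big[\exp\Big\{\sum_{j=1}^n\lambda\nu_j\,\xi_j\Big\}\Big],\qquad \xi_j=\sum_{i=1}^n(t_i^j-1).$$
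The Jacobian determinant of $(t_1,\dots,t_n)\mapsto(\xi_1,\dots,\xi_n)$ is a nonzero multiple of a Vandermonde determinant. The image of $(0,1)^n$ therefore contains a nonempty open set. The bounded vectors $(\lambda\nu_j)_{j\le n}$ and $(\lambda'\nu'_j)_{j\le n}$ have entire moment generating functions that agree on this set. Again $\lambda\boldsymbol\nu\overset{d}{=}\lambda'\boldsymbol\nu'$.

*The parameters.* By (2), $\nu_d$ is positive with positive probability, and hence so is $\nu'_d$. As $d\ge2$, the measure $\mu'$ is not concentrated at $0$. In each model, the number of vertices is then the largest index whose intensity is not almost surely zero. Thus $d=d'$.

The first identity in (2) gives $\lambda=\lambda'$, so that $\boldsymbol\nu\overset{d}{=}\boldsymbol\nu'$. The second gives $\sum_eA_e\overset{d}{=}\sum_eA'_e$. Taking positive $(d-1)$th roots of the moment generating functions on $\mathbb R$ yields $\mu=\mu'$.

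*The shape.* For $A\sim\mu$ and integers $s\ge1$, define the entire functions
$$m_s(\theta)=\mathrm E\big[A^s\mathrm e^{\theta A}\big].$$
By Lemma 4 in Appendix C, there are an integer $s\ge d$ and a number $\theta_0\in\mathbb C$ such that
$$m_s(\theta_0)=0,\qquad m_{s-1}(\theta_0)\neq0.\tag{6}$$
This choice depends only on $\mu$ and $d$. Since $m_s(0)>0$, the zero $\theta_0$ is isolated.

Fix $\boldsymbol j=(j_1,\dots,j_r)$ as in Definition 2, and note that $r<d\le s$. Consider
$$\Psi_{\boldsymbol j}(\theta)=\mathrm E\Big[\mathrm e^{\theta\sum_eA_e}\ \nu_d^{\,s-r}\ \prod_{l=1}^r\nu_{d-j_l}\Big].$$
By (2), this function depends only on the distribution of $\boldsymbol\nu$. It is therefore the same for both trees.

Expand each $\nu_{d-j_l}$ by (1). For a tuple of subtrees $(S_1,\dots,S_r)$ with $|S_l|=d-j_l$, put
$$i_e=\#\{l:e\notin\mathcal E(S_l)\},\qquad b_e=\#\{l:e\in\partial S_l\},$$
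so that $b_e\le i_e$. Independence of the edge parameters gives
$$\Psi_{\boldsymbol j}(\theta)=\sum_{(S_1,\dots,S_r)}\ \prod_{e\in\mathcal E}\mathrm E\big[A^{s-i_e}(1-A)^{b_e}\mathrm e^{\theta A}\big].\tag{7}$$

Each edge with $i_e=0$ contributes the factor $m_s(\theta)$. Exactly $j_l$ edges are missing from $\mathcal E(S_l)$, so $\sum_ei_e=|\boldsymbol j|$. Hence at least $d-1-|\boldsymbol j|$ edges have $i_e=0$. Equality holds if and only if $i_e\le1$ for every edge, that is, if and only if the tuple is counted by $K_{\mathcal T}(\boldsymbol j)$.

Divide (7) by $m_s(\theta)^{d-1-|\boldsymbol j|}$ and let $\theta\to\theta_0$. A tuple not counted by $K_{\mathcal T}(\boldsymbol j)$ retains at least one factor $m_s(\theta)$. Its other factors are entire, so its contribution tends to zero.

A tuple counted by $K_{\mathcal T}(\boldsymbol j)$ retains exactly the $|\boldsymbol j|$ factors with $i_e=1$. Such a factor equals $m_{s-1}(\theta)$ if $b_e=0$, and $m_{s-1}(\theta)-m_s(\theta)$ if $b_e=1$. Both tend to $m_{s-1}(\theta_0)$. By (6), we obtain
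$$K_{\mathcal T}(\boldsymbol j)=\lim_{\theta\to\theta_0}\frac{\Psi_{\boldsymbol j}(\theta)}{m_s(\theta)^{\,d-1-|\boldsymbol j|}\ m_{s-1}(\theta)^{\,|\boldsymbol j|}}.\tag{8}$$
The right-hand side of (8) is the same for $\mathcal T$ and $\mathcal T'$. By Proposition 2, they have the same shape. ∎

## Appendix B. Proof of Theorem 2

We first give counts that determine the shape. We then extract them from a parametric family of edge distributions, and finally fix the parameter.

*The counts.* Define
$$W(x,y)=\sum_Sx^{|S|}y^{|\partial S|},\qquad U_k(x,y)=\sum_{B:\,|B|=k}R_B(x,y),$$
where $S$ runs over the subtrees and $B$ over the branches of $\mathcal T$. Consider the two cases of the centroid theorem used in Proposition 2. Grouping subtrees by their vertex closest to the centroid shows that $y\sum_{k<d/2}U_k$ enumerates those that avoid $c$ in the first case, and both ends of the central edge in the second. Therefore
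$$W-y\sum_{k<d/2}U_k=\begin{cases}R_{\mathcal T_c},&\text{in the first case},\\[2pt] (y+R_B)(y+R_{B'})-y^2,&\text{in the second case}.\end{cases}$$
The second case occurs exactly when $d$ is even and $U_{d/2}\ne0$. By Lemma 3, the shape is determined by $d$, $W$ and the polynomials $U_k$.

*The family.* Choose disjoint compact intervals $I_0<I_1<I_2<I_3$ with $p_i=F(I_i)>0$. The functions
$$\varphi_i=\mathbf 1_{I_i}-\frac{p_i}{p_3}\mathbf 1_{I_3},\qquad i=0,1,2,$$
are bounded and have mean zero under $F$. For symmetric matrices $\gamma=(\gamma_{ij})_{0\le i,j\le2}$ in a small open ball $\Gamma\subset\mathbb R^6$ around zero, the formula
$$J_\gamma(\mathrm dx,\mathrm dx')=\Big(1+\sum_{i,j}\gamma_{ij}\varphi_i(x)\varphi_j(x')\Big)F(\mathrm dx)F(\mathrm dx')$$
defines an edge distribution with marginal $F$, of the type introduced by Sarmanov (1966). The density of the MRF with respect to $F^{\otimes\mathcal V}$ is the product of these brackets over the edges. The distribution of $M$ is thus a polynomial in $\gamma$, of degree at most $d-1$, whose coefficients are signed measures. We show that this polynomial determines the shape.

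Consider a monomial $\prod_{i\le j}\gamma_{ij}^{e_{ij}}$ of degree $d-1$. Its coefficient is a sum over the ways to give each end of each edge a label in $\{0,1,2\}$ so that $e_{ij}$ edges carry the labels $i$ and $j$. This coefficient has compact support, and its Laplace transform is
$$\sum_{\text{labellings}}\ \prod_{v\in\mathcal V}\omega_v(z),\qquad \omega_v(z)=\int\mathrm e^{-zx}\prod_{\text{ends at }v}\varphi_{\text{label}}(x)\,F(\mathrm dx).\tag{9}$$

Put $w_i(z)=\int_{I_i}\mathrm e^{-zx}F(\mathrm dx)$, so that $w_{i+1}/w_i\to0$ as $z\to+\infty$. Give a vertex the colour $i\in\{0,1,2\}$ if all its labels equal $i$, and the colour $3$ otherwise. Then $\omega_v=w_i+O(w_3)$ for a vertex of colour $i\le2$, and $\omega_v=O(w_3)$ for a vertex of colour $3$. In particular, the coefficient of $\gamma_{00}^{d-1}$ is nonzero, so the degree of the polynomial determines $d$.

Fix $1\le j\le k\le d-1$ and $0\le\ell\le k-j$. Take
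$$e_{22}=d-k-1,\quad e_{12}=1,\quad e_{02}=0,\quad e_{11}=j-1,\quad e_{01}=\ell,\quad e_{00}=k-j-\ell.$$
For a labelling with these counts, let $n_i$ be the number of vertices of colour at least $i$. In a tree, a nonempty vertex set containing both ends of $m$ edges has at least $m+1$ elements. Apply this to the vertices carrying a label $2$, and then to those carrying a label $1$ or $2$. We find $n_2\ge d-k$ and $n_1\ge d-k+j$.

After division by $w_0^{k-j}w_1^jw_2^{d-k}$, the term of this labelling in (9) is
$$O\Big((w_1/w_0)^{\,n_1-(d-k+j)}\ (w_2/w_1)^{\,n_2-(d-k)}\ (w_3/w_2)^{\,n_3}\Big).$$
It tends to zero unless all three exponents vanish, in which case it tends to one.

The limit of (9), so normalized, therefore counts the colourings by $\{0,1,2\}$ that have the prescribed edge counts, $d-k$ vertices of colour $2$ and $j$ vertices of colour $1$. In such a colouring, colour $2$ forms a subtree with one boundary edge, so its complement is a branch with $k$ vertices. Colour $1$ forms a subtree of this branch that contains its root and has $\ell$ boundary edges within it. Conversely, each such branch and subtree give one such colouring. The limit is thus the coefficient of $x^jy^\ell$ in $U_k$.

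For $1\le j<d$ and $1\le\ell\le d-j$, take instead $e_{11}=j-1$, $e_{01}=\ell$ and $e_{00}=d-j-\ell$, with the other exponents zero. Now $n_1\ge j$. After division by $w_0^{d-j}w_1^j$, the same argument shows that (9) tends to the coefficient of $x^jy^\ell$ in $W$. The only other term of $W$ is $x^d$. Hence different shapes give different polynomials in $\gamma$.

*The choice of parameter.* For two different shapes, there is consequently a Borel set $H$ such that $\Pr(M\in H)-\Pr(M'\in H)$ is a nonzero real polynomial in $\gamma$. Its zeros form a Lebesgue null set. There are countably many pairs of shapes, so $J_\gamma$ identifies trees for almost every $\gamma\in\Gamma$. Let $J^*$ be one such edge distribution.

Finally, $J$ and $J^*$ have the same marginal, so the transition kernel of $(1-\varepsilon)J+\varepsilon J^*$ is affine in $\varepsilon$. For each pair of different shapes, choose a Borel set $H$ on which their sums have different probabilities under $J^*$. Then $\Pr(M\in H)-\Pr(M'\in H)$ is a polynomial in $\varepsilon$ that is nonzero at $\varepsilon=1$. It has finitely many zeros, and the union of these sets over all pairs is countable. ∎

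## Appendix C. Lemma 4

We use the following result of Titchmarsh (1926). Let $g$ be an integrable function whose support has convex hull $[a,b]$, let $f(\theta)=\int\mathrm e^{\theta x}g(x)\,\mathrm dx$, and suppose that $f(0)\ne0$. Then the zeros $\zeta$ of $f$, repeated according to multiplicity and ordered by modulus, satisfy
$$\sum_\zeta\big|\mathrm{Re}(1/\zeta)\big|<\infty,\qquad f(\theta)=f(0)\,\mathrm e^{(a+b)\theta/2}\prod_\zeta\Big(1-\frac\theta\zeta\Big).$$

The same holds when $g(x)\,\mathrm dx$ is replaced by a nonzero finite positive measure with compact support. To see this, convolve the measure with the uniform density on $[0,1]$, and then divide by the transform
$$\frac{\mathrm e^\theta-1}{\theta}=\mathrm e^{\theta/2}\prod_{k\ge1}\Big(1+\frac{\theta^2}{4\pi^2k^2}\Big).$$

For a positive measure, the zeros are nonreal and come in conjugate pairs. They satisfy $\sum_\zeta|\zeta|^{-2}<\infty$, because $f$ has exponential type. The product over pairs therefore converges locally uniformly, and its logarithmic derivative at zero gives
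$$\frac{f'(0)}{f(0)}=\frac{a+b}2-\sum_\zeta\mathrm{Re}(1/\zeta).\tag{10}$$

**Lemma 4.** *Let $\mu$ be a probability measure on $[0,1]$ whose support contains at least two points of $(0,1]$. For every integer $d\ge2$, there are an integer $s\ge d$ and a number $\theta_0\in\mathbb C$ such that $m_s(\theta_0)=0$ and $m_{s-1}(\theta_0)\neq0$.*

*Proof.* The measures $\alpha^s\mu(\mathrm d\alpha)$, $s\ge1$, have a common support. Its convex hull is an interval $[a,b]$ with $a<b$. Let $\kappa_s(\zeta)$ be the order of vanishing of $m_s$ at $\zeta$. Since $m_s'=m_{s+1}$, formula (10) reads
$$\frac{\mathrm E[A^{s+1}]}{\mathrm E[A^s]}=\frac{a+b}2-\sum_\zeta\kappa_s(\zeta)\,\mathrm{Re}(1/\zeta),\qquad s\ge1,\tag{11}$$
where the sum now runs over distinct zeros and converges absolutely.

Suppose that the conclusion fails. For every $s\ge d$, each zero of $m_s=m_{s-1}'$ is then a zero of $m_{s-1}$. Hence $\kappa_s(\zeta)=\max\{\kappa_{s-1}(\zeta)-1,0\}$ for all $\zeta$. The functions $\kappa_s$, $s\ge d$, are thus bounded by $\kappa_{d-1}$ and tend to zero pointwise. By dominated convergence, the right-hand side of (11) tends to $(a+b)/2$.

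The left-hand side of (11) is the mean of the probability measure proportional to $\alpha^s\mu(\mathrm d\alpha)$. This measure concentrates at $b$ as $s\to\infty$, so its mean tends to $b$. This contradicts $a<b$. ∎
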